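# Curiosity from the Normal Equation: A Short Proof that Multi-Head Critics Recover the Count-Based Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement among value heads is an inexpensive exploration signal for reinforcement learning with large language models. Dai et al. (2025) justify it with a consistency theorem: in a linear MDP, the standard deviation across subsampled heads recovers the count-based bonus up to a constant. Their argument uses a matrix Bernstein inequality for sampling without replacement, an expansion of a perturbed inverse, and the asymptotics of the full-data ridge estimator. We prove consistency without any of the three. The main step is to **substitute the normal equation of a head into itself twice**, and the only concentration estimate is a scalar one, proved in a few lines by Jensen's inequality. With $n$ samples and $K$ heads, the proof gives **relative error $O_{\mathbb P}(n^{-1/2}+K^{-1/2})$ simultaneously for all queries**.

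## 1 Introduction

Count-based exploration rewards an agent for trying what it has rarely tried. In linear MDPs the count takes the form of an elliptical bonus, which underlies the regret guarantee of LSVI-UCB (Jin et al., 2020). Computing this bonus requires good features and a matrix inverse, and both are hard to obtain for long reasoning traces.

Curiosity-Driven Exploration (CDE; Dai et al., 2025) uses two signals from the model itself instead: the perplexity of the actor and the spread of a multi-head critic. Each comes with a theorem. The actor theorem follows directly from the formula for a KL-regularized update. The main mathematical result is the critic theorem, which identifies the spread of the heads with the elliptical bonus. It is Theorem 3.2 of the arXiv version, formalized in Appendix E, and all our comparisons refer to that version.

In this work, we give an elementary and self-contained proof of the critic theorem. We hold the data fixed and show that each head is a linear function of its sampling mask, up to one small remainder. The covariance of that linear function can be computed exactly. The noise enters only at the end, through two sums of orthogonal terms.

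The simpler argument also proves more. (i) Convergence is uniform in the query, which may therefore depend on the data. (ii) The parameters $n$ and $K$ may grow together or in either order. (iii) The features may be collected adaptively.

## 2 Preliminaries: Linear MDPs and the Two Bonuses

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

### 2.1 The Count-Based Bonus (Jin et al., 2020)

Fix a step $h$ of the episode and omit it from the notation. From $n\ge2$ trajectories we observe features $\phi_i\in\mathbb R^d$ and Monte Carlo returns $G_i$. For a fixed $\lambda>0$, the coverage matrix and the bonus at a query $\phi$ are

$$
\Lambda=\lambda I+\sum_{i=1}^n\phi_i\phi_i^\top,\qquad b^{\rm cnt}(\phi)=\sqrt{\phi^\top\Lambda^{-1}\phi}.
$$

### 2.2 The Multi-Head Bonus (Dai et al., 2025)

Fix $\zeta\in(0,1]$, and let $n$ range over values for which $m=\zeta n$ is an integer. Draw uniform $m$-element subsets $S_1,\dots,S_K$ of $[n]$, independently of each other and of the data. Head $k$ is

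$$
\widehat w_k=\arg\min_w\ \sum_{i\in S_k}(G_i-\phi_i^\top w)^2+\zeta\lambda\|w\|^2 .
$$

With $\bar w$ the average of the heads, their empirical covariance and the standard deviation of their predictions are

$$
\widehat C=\frac1K\sum_{k=1}^K(\widehat w_k-\bar w)(\widehat w_k-\bar w)^\top,\qquad b^{\rm boot}(\phi)=\sqrt{\phi^\top\widehat C\phi}.
$$

Dividing by $K-1$ instead of $K$ would change none of our conclusions.

## 3 A Direct Analysis of the Curiosity Bonuses

In this section, we explain what a consistency proof has to control and then state both theorems informally.

### 3.1 Challenge of Estimating a Vanishing Variance

- **Both bonuses tend to zero.** Each is of order $n^{-1/2}$, so their difference vanishes whatever constant multiplies $b^{\rm cnt}$. The informative claim concerns their ratio.
- **Rare subsets matter.** With $K\to\infty$ at fixed $n$, every subset is eventually drawn, including badly conditioned ones. An error of order one on a fraction $1/n$ of the subsets would already affect the leading term of the variance. Remainders must therefore be bounded in mean square. The bounds in probability stated by Dai et al. need a further integrability argument at this point.

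We bound moments from the start, so rare subsets need no separate treatment.

### 3.2 Calibration from Actor Curiosity

**Theorem 3.1** (Dai et al., 2025). *Among responses with the same correctness label, an update with the perplexity bonus favors those of higher perplexity.*

The original argument is already short. We record it in Appendix A for completeness and claim nothing new for it.

### 3.3 Pseudo-Counts from Critic Curiosity

**Theorem 3.2.** *In a linear MDP with nondegenerate coverage and return noise of variance $\sigma^2$, the ratio $b^{\rm boot}(\phi)/b^{\rm cnt}(\phi)$ tends in probability to $\sigma\sqrt{(1-\zeta)/\zeta}$ as $n,K\to\infty$, uniformly over $\phi\ne0$.*

**Intuitions behind the Proof.** The error $e$ of a head satisfies an exact equation

$$
(\Lambda+\Delta)e=s+g .
$$

Here $s$ is shared by all heads, while $\Delta$ and $g$ are centered linear functions of the sampling mask. All three have size $\sqrt n$, and $\Lambda$ has size $n$.

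The ridge penalty alone bounds $e$ by order $\sqrt n$. Feeding this bound into $e=\Lambda^{-1}(s+g-\Delta e)$ improves it to order $1$, and a second pass gives $n^{-1/2}$. So $\Delta e$ is negligible, and the heads vary as $\Lambda^{-1}g$ does. The covariance of $g$ is nearly a multiple of $\Lambda$, which makes the covariance of the heads nearly a multiple of $\Lambda^{-1}$.

Appendix B contains the assumptions, the formal statement and the full proof.

## 4 Further Analysis

**Comparison of the proofs.** Table 1 lists the ingredients of the original consistency argument and what becomes of each.

| Dai et al. (2025) | This paper |
|---|---|
| Matrix Bernstein inequality without replacement | Scalar moment bound from Jensen's inequality |
| Inverse expansion, leading to three remainder terms | Normal equation, with one remainder term |
| Variance and convergence rate of the full-data estimator | Not needed |
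| Finite-population variance formula | Kept, and derived in two lines |
| Conditional strong law in $K$, then a limit in $n$ | Variance of an average, for every $n$ and $K$ |

*Table 1: Ingredients of the two proofs.*

**Analysis of the noise assumption.** The original proof treats the noise as having variance $\sigma^2$ given the features, beginning with its first variance computation. We state this condition explicitly, because the ratio claim can fail without it.

Take horizon two, a single action, and two states with features $(1,0)$ and $(0,1)$ and rewards $1$ and $-1$. The first state moves to a uniformly random state, and the second is absorbing. Run independent episodes from a uniform initial state. The noise in the full return is a random sign from the first state and zero from the second. It is therefore i.i.d., bounded, and centered given the feature. However, Equation (4) below with $w=w^\star$ shows that the squared ratio tends to $(1-\zeta)/\zeta$ at the first feature and to $0$ at the second. For $\zeta<1$, no single constant fits both.

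## 5 Related Work

### 5.1 Ensembles for exploration

Bootstrapped value heads were developed for exploration by Osband et al. (2016). Bai et al. (2021, 2022) connect them to the elliptical bonus through Bayesian linear regression, regarding the ensemble as an approximation to the posterior. That calculation concerns the posterior variance rather than heads fitted to subsamples. The closest work is Dai et al. (2025), to whom the theorem, its constant and the use of the finite-population variance are due. Theirs is the only earlier proof of this statement that we know.

### 5.2 Resampling and sampling without replacement

Up to scaling, $\widehat C$ is a Monte Carlo version of the jackknife that deletes $n-m$ observations. Proving jackknife consistency through a linear term and a remainder that is small in mean square is the classical plan of Shao and Wu (1989), and we follow it. For linear models, see also Wu (1986) and Shao (1988). Lam et al. (2026) study the different problem of central limit theorems for one subsampled ridge estimator in high dimension.

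Lemma B.3 is a Khintchine inequality of a known kind; see Spektor (2016) for $\zeta=1/2$ and Kashlak et al. (2020) for unbalanced versions. Its proof combines Hájek's representation of ranks by independent uniform variables (Hájek and Šidák, 1967) with a use of Jensen's inequality in the manner of Hoeffding (1963). Repeated substitution is the familiar iteration behind the Neumann series. Our contribution is to assemble these devices into a short, complete proof, which assumes no result from these works.

## 6 Conclusion and Future Work

Consistency of the multi-head bonus follows from the normal equation and one scalar moment bound. Like the original theorem, our result keeps $d$ fixed and requires coverage to grow linearly in every direction. It would be useful to understand directions visited only a few times, since these are where an exploration bonus matters most.

## References

- C. Bai et al. Principled exploration via optimistic bootstrapping and backward induction. *ICML*, 2021. arXiv:2105.06022.
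- C. Bai et al. Pessimistic bootstrapping for uncertainty-driven offline reinforcement learning. *ICLR*, 2022. arXiv:2202.11566.
- R. Dai, L. Song, H. Liu, Z. Liang, D. Yu, H. Mi, Z. Tu, R. Liu, T. Zheng, H. Zhu and D. Yu. CDE: Curiosity-driven exploration for efficient reinforcement learning in large language models. arXiv:2509.09675, 2025. Also *ICLR*, 2026.
- J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
- C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- A. B. Kashlak, S. Myroshnychenko and S. Spektor. Functional response designs via the analytic permutation test. arXiv:2001.01130, 2020.
- T. Lam, N. Dörnemann and H. Dette. Central limit theorems for high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763, 2026.
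- I. Osband, C. Blundell, A. Pritzel and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.
- J. Shao. On resampling methods for variance and bias estimation in linear models. *Ann. Statist.* 16:986–1008, 1988.
- J. Shao and C. F. J. Wu. A general theory for jackknife variance estimation. *Ann. Statist.* 17:1176–1197, 1989.
- S. Spektor. Restricted Khinchine inequality. *Canad. Math. Bull.* 59, 2016. arXiv:1708.08095.
- C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* 14:1261–1295, 1986.

## A Proof for the Actor Bonus

Fix a prompt and a policy $\pi_t$ that is positive on a finite set of responses. A response $o$ has reward $r(o)\in\{-1,1\}$ and log-perplexity $B(o)=-|o|^{-1}\log\pi_t(o)$. For positive parameters $\omega,\kappa,\alpha,\gamma$, put $\tilde r=r+\omega\min(|r|/\kappa,\alpha B)$, and let $\pi_{t+1}$ maximize $\mathbb E_\pi\tilde r-\gamma^{-1}\mathrm{KL}(\pi\|\pi_t)$.

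The formal claim of Theorem 3.1 is that $\pi_{t+1}(o)/\pi_t(o)$ is nondecreasing in $B(o)$ among responses with the same $r(o)$.

*Proof.* Let $\pi^\star=\pi_te^{\gamma\tilde r}/Z$, where $Z$ normalizes. The objective equals $\gamma^{-1}(\log Z-\mathrm{KL}(\pi\|\pi^\star))$, so $\pi_{t+1}/\pi_t=e^{\gamma\tilde r}/Z$. For fixed $r$, this is nondecreasing in $B$. ∎

## B Proof for the Critic Bonus

**Model and Assumptions**

**Assumption B.1** (Linear MDP). The horizon is finite, and there is a feature map with $\|\phi(s,a)\|\le1$ such that $R(s,a)=\phi(s,a)^\top\theta$ and $P(s'\mid s,a)=\phi(s,a)^\top\psi(s')$.

The Bellman equation then gives $Q_h^\pi(s,a)=\phi(s,a)^\top w^\star$ with $w^\star=\theta+\sum_{s'}\psi(s')V_{h+1}^\pi(s')$. Write $\varepsilon_i=G_i-\phi_i^\top w^\star$. Dai et al. list two conditions.

- **(A1)** The $\varepsilon_i$ are i.i.d. and sub-Gaussian, with $\mathbb E[\varepsilon_i\mid\phi_i]=0$. We write $\sigma^2$ for their variance.
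- **(A2)** The matrix $n^{-1}\sum_i\phi_i\phi_i^\top$ converges in probability to a positive definite limit.

Their proof reads (A1) conditionally: given the features, the errors are independent and centered with variance $\sigma^2$. We need only the following consequence of that reading, which also allows adaptive features.

- **(V)** Given $\phi_1,\dots,\phi_i$ and $\varepsilon_1,\dots,\varepsilon_{i-1}$, the error $\varepsilon_i$ has mean $0$ and variance $\sigma^2$.

**Formal Statement of Theorem 3.2**

Set

$$
\tau=\frac{1-\zeta}{\zeta},\qquad \beta=\sigma\sqrt\tau,\qquad \rho=n^{-1/2}+K^{-1/2}.
$$

All $O_{\mathbb P}$ bounds refer to $n\to\infty$ and hold uniformly in $K\ge2$.

**Theorem B.2.** *Let Assumption B.1, (A1) and (A2) hold.*

*(i) Under (V),*

$$
\sup_{\phi\neq0}\left|\frac{b^{\rm boot}(\phi)^2}{b^{\rm cnt}(\phi)^2}-\beta^2\right|=O_{\mathbb P}(\rho).
$$

*(ii) Even without (V), $b^{\rm boot}(\phi)-\beta\,b^{\rm cnt}(\phi)\to0$ in probability for every fixed $\phi$.*

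Part (i) is the consistency theorem, with the constant found by Dai et al. Part (ii) covers the literal wording of their formal statement under the weakest reading of (A1).

**Moments of a Sampling Mask**

**Lemma B.3.** *Let $S$ be a uniform $m$-element subset of $[n]$, and put $\eta_i=\mathbf 1\{i\in S\}/\zeta-1$. For every $a\in\mathbb R^n$ and integer $p\ge1$,*

$$
\mathbb E\Big|\sum_i a_i\eta_i\Big|^p\le 3\,p!\,(2\|a\|/\zeta)^p .
$$

*Proof.* We may take $\|a\|=1$. Draw $U_1,\dots,U_n$ independently and uniformly from $[-1,1]$, and let $S$ index the $m$ largest. The $j$th largest value has mean $1-2j/(n+1)$ and is independent of the ranks. Averaging over $j\le m$ when $i\in S$, and over $j>m$ otherwise, gives $\mathbb E[U_i\mid S]=\frac{m}{n+1}\eta_i$. Hence

$$
\sum_i a_i\eta_i=\frac{n+1}{m}\,\mathbb E[W\mid S],\qquad W=\sum_i a_iU_i .
$$

Since $\mathbb Ee^{tU_i}=\sinh(t)/t\le e^{t^2/6}$, we have $\mathbb E|W|^p\le p!\,\mathbb E(e^W+e^{-W})\le3\,p!$. Now apply Jensen's inequality and $(n+1)/m\le2/\zeta$. ∎

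**Covariance of the Heads for Fixed Data**

Let $\mathbb E^*$ denote expectation over the subsets alone.

**Lemma B.4.** *Fix the data and a vector $w$. Put $z_i=(G_i-\phi_i^\top w)\phi_i$ and $M=\sum_i z_iz_i^\top$. If*

$$
\|\Lambda^{-1}\|\le \frac Ln\qquad\text{and}\qquad \|w\|^2+\sum_i\|z_i\|^2+\Big\|\sum_i z_i\Big\|^2\le Ln, \tag{1}
$$

*then $\mathbb E^*\|\Lambda\widehat C\Lambda-\tau M\|\le c\,n\rho$, where $c$ depends only on $d,\lambda,\zeta,L$.*

*Proof.* Write $Y\lesssim n^a$ if $(\mathbb E^*\|Y\|^p)^{1/p}\le c_pn^a$ for every $p\geq1$, with $c_p$ depending only on $p,d,\lambda,\zeta,L$. Such bounds can be averaged, by the triangle inequality, and multiplied, by Cauchy–Schwarz. Neither operation requires independence.

*Step 1: substitute twice.* Let $e_k=\widehat w_k-w$ and $\eta_{ki}=\mathbf 1\{i\in S_k\}/\zeta-1$. After division by $\zeta$, the normal equation of head $k$ reads

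$$
(\Lambda+\Delta_k)e_k=s+g_k, \tag{2}
$$

where

$$
\Delta_k=\sum_i\eta_{ki}\phi_i\phi_i^\top,\qquad g_k=\sum_i\eta_{ki}z_i,\qquad s=\sum_i z_i-\lambda w .
$$

Condition (1) and Lemma B.3, applied to each entry, give $s,\,g_k,\,\Delta_k\lesssim\sqrt n$. Since

$$
\Lambda+\Delta_k=\lambda I+\zeta^{-1}\sum_{i\in S_k}\phi_i\phi_i^\top\succeq\lambda I,
$$

Equation (2) gives $e_k\lesssim\sqrt n$. Now rewrite it as

$$
e_k=\Lambda^{-1}(s+g_k-\Delta_ke_k). \tag{3}
$$

Inserting $e_k\lesssim\sqrt n$ on the right yields $e_k\lesssim1$. Inserting this in turn yields $e_k\lesssim n^{-1/2}$. Therefore $\Delta_ke_k\lesssim1$.

*Step 2: average over the heads.* A common shift does not change a covariance, so $\Lambda\widehat C\Lambda$ is the empirical covariance of the vectors $\Lambda e_k-s=g_k-\Delta_ke_k$. With $\bar g=K^{-1}\sum_k g_k$, the bounds $g_k\lesssim\sqrt n$ and $\Delta_ke_k\lesssim1$ give

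$$
\Lambda\widehat C\Lambda-\Big(\frac1K\sum_k g_kg_k^\top-\bar g\bar g^\top\Big)\lesssim\sqrt n .
$$

The $g_k$ are i.i.d. and centered, so $\mathbb E^*\|\bar g\|^2=O(n/K)$ and

$$
\mathbb E^*\Big\|\frac1K\sum_k g_kg_k^\top-\mathbb E^*g_1g_1^\top\Big\|^2\le\frac{\mathbb E^*\|g_1\|^4}{K}=O(n^2/K).
$$

Together these give $\mathbb E^*\|\Lambda\widehat C\Lambda-\mathbb E^*g_1g_1^\top\|=O(n\rho)$.

*Step 3: compute one covariance.* We have $\mathbb E^*\eta_{1i}^2=\tau$ and $\sum_j\eta_{1j}=0$. By symmetry, $\mathbb E^*\eta_{1i}\eta_{1j}=-\tau/(n-1)$ for $i\ne j$. Thus

$$
\mathbb E^*g_1g_1^\top=\tau M+\frac{\tau}{n-1}\Big(M-\Big(\sum_i z_i\Big)\Big(\sum_i z_i\Big)^{\!\top}\Big).
$$

By (1), the last term has norm at most $2\tau L$. ∎

**Proof of Theorem B.2**

By (A2), $\|\Lambda^{-1}\|=O_{\mathbb P}(1/n)$. Suppose that $w$, possibly depending on the data, makes the second quantity in (1) $O_{\mathbb P}(n)$. Taking $L$ large then makes (1) hold with probability as close to one as we wish. Lemma B.4 and Markov's inequality, applied given the data, yield

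$$
\Lambda\widehat C\Lambda=\tau M+O_{\mathbb P}(n\rho). \tag{4}
$$

Also, for every $\phi\ne0$, setting $u=\Lambda^{-1}\phi$ gives

$$
\left|\frac{b^{\rm boot}(\phi)^2}{b^{\rm cnt}(\phi)^2}-\beta^2\right|
=\frac{|u^\top(\Lambda\widehat C\Lambda-\beta^2\Lambda)u|}{u^\top\Lambda u}
\le\|\Lambda^{-1}\|\,\|\Lambda\widehat C\Lambda-\beta^2\Lambda\|. \tag{5}
$$

*(i)* Take $w=w^\star$, so that $z_i=\varepsilon_i\phi_i$ and $\mathbb E\sum_i\|z_i\|^2\le n\sigma^2$. Consider the two sums

$$
\sum_i\varepsilon_i\phi_i\qquad\text{and}\qquad\sum_i(\varepsilon_i^2-\sigma^2)\phi_i\phi_i^\top .
$$

In each, the terms are orthogonal in $L^2$ by (V) and have bounded second moments by (A1). Both sums are therefore $O_{\mathbb P}(\sqrt n)$. The first bound shows that (4) applies. The second says that $\tau M=\beta^2(\Lambda-\lambda I)+O_{\mathbb P}(\sqrt n)$. So the right side of (5), which does not involve $\phi$, is $O_{\mathbb P}(\rho)$.

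*(ii)* Take $w$ to minimize $\sum_i(G_i-\phi_i^\top w)^2+\lambda\|w\|^2$. Then $\sum_i z_i=\lambda w$, and comparison with the zero vector gives

$$
\sum_i\|z_i\|^2+\lambda\|w\|^2\le\sum_iG_i^2=O_{\mathbb P}(n).
$$

Hence (4) applies with $M=O_{\mathbb P}(n)$, and the right side of (5) is $O_{\mathbb P}(1)$. Since $b^{\rm cnt}(\phi)=O_{\mathbb P}(n^{-1/2})$, both bonuses tend to zero in probability, and so does $b^{\rm boot}(\phi)-\beta\,b^{\rm cnt}(\phi)$. ∎
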